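# Test-Driven Non-Gaussian Component Analysis: From Counting the Components to Finding Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Non-Gaussian component analysis* (NGCA) seeks the $m$ linear features of $d$-dimensional data that carry a non-Gaussian signal, the rest being Gaussian noise of unknown covariance. Each existing method works when the signal is visible to one particular statistic. We show that any test for the number of components can take the place of that statistic. Suppose a black-box test decides from $n$ samples, for every covariance and with $m-1$ noise coordinates appended, whether there are $m$ components or fewer. We then recover the *entire* non-Gaussian subspace, to error $\varepsilon$ in the covariance metric, from $O(n\sqrt d\,m^7\ln^5 d/\varepsilon)$ samples and polynomially many calls to the test. Here $n\ge d$ and $1/\varepsilon$ are polynomial in $d$, and $m\le d/20$ may grow. The signal needs only finite variance and a density of polynomially bounded variation. The factor $\sqrt d/\varepsilon$ cannot be improved: for certain Gaussian mixtures with $m=2$ that vary with $d$, counting takes $n$ samples and polynomial time, while every estimator needs order $n\sqrt d/\varepsilon$ samples.

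## 1 Introduction

Unsupervised linear dimension reduction needs a criterion for discarding a direction. *Non-Gaussian component analysis* (NGCA) [1] discards the directions that contain only Gaussian noise. The remaining ones form the *non-Gaussian index space*.

The first methods, *multi-index projection pursuit* (MIPP) [1] and *sparse NGCA* (SNGCA) [2], rely on index functions chosen by the user. *Least-squares NGCA* (LSNGCA) [3] uses an estimated log-density gradient instead. Shiino, Sasaki, Niu and Sugiyama [4] removed its pre-whitening step. They wanted a method that is efficient, needs no hand-made index functions, and tolerates an ill-conditioned covariance. Their theorem gives convergence to the best fit in a fixed basis, and leaves open when the true index space can be found efficiently.

Later work gave sufficient conditions. Polynomial-time algorithms recover part or all of the index space when a moment of bounded order is non-Gaussian and the tails are controlled [5–7]. Signals that match many Gaussian moments can be hard [8, 9]. Moments are not the whole answer, however, since lattice methods solve some of these instances [10, 11].

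**Table 1.** What the guarantees for NGCA require.

| Method | Statistic | Requirement |
|---|---|---|
| MIPP, SNGCA | index functions | informative index functions |
| LSNGCA and [4] | log-density derivatives | a basis that fits them |
| [5–7] | moments, entropy | a moment gap and tail bounds |
| This paper | any test | a valid test, finite variance, condition (A) below |

In this paper, we compare NGCA with the apparently simpler problem of *counting* the components [12]. We prove that an efficient counter yields an efficient estimator of the whole index space, whatever the counter computes. For fixed $m$, the sample size grows by a factor $\sqrt d$ up to logarithms, and we show that this factor is necessary already for $m=2$. Under a fourth-moment bound, an equivariant estimator conversely yields a counter. As an application, we obtain polynomial-time NGCA for heavy-tailed signals of growing dimension whose one-dimensional marginals stay away from the Gaussians.

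The closest earlier results are *search-to-decision reductions* for learning with errors [13], its continuous version [14], sparse linear equations [15] and random local functions [16]. The last two lose a factor roughly linear and quadratic, respectively, in the number of variables, and [16] observes that a square-root loss is unavoidable for general local functions. These reductions recover one hidden vector by comparing the data with pure noise. A counter compares two non-Gaussian laws, and it may be extremely sensitive to errors in the components already found. Handling this sensitivity is the main difficulty here.

Several ingredients are borrowed. Added Gaussian noise is used for NGCA in [7], and smoothed gradients of a black box are used in [17]. Our iteration is related to structural adaptation [18], and its determinant potential comes from rescaling algorithms [19]. The column-space view of the data appears in [11, 20].

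## 2 Non-Gaussian Component Analysis

This section states the estimation and testing problems.

### 2.1 Problem Formulation

We observe independent copies of
$$x=A\binom{s}{g},\qquad g\sim N(0,I_{d-m}),\tag{1}$$
where $A$ is an unknown invertible matrix. The signal $s\in\mathbb R^m$ is independent of $g$ and has mean zero and identity covariance. For centered signals of finite variance, this is the usual signal-plus-noise model in other coordinates. The *index space* $E$ consists of the $w$ for which $w^\top x$ does not involve $g$.

The error of an $m$-dimensional estimate is
$$\mathrm{err}(E,\widehat E)=\sum_{i=1}^m\|\widehat e_i-\Pi_E\widehat e_i\|^2 .$$
The norm, the projection $\Pi_E$ and the orthonormal basis $\{\widehat e_i\}$ of $\widehat E$ refer to the inner product $w^\top\Sigma w'$, where $\Sigma=AA^\top$. Thus the error is the noise variance left in the standardized extracted features.

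We fix a constant $c\ge1$ and take $d$ large in terms of $c$. We assume that $m\le d/20$ is known and that
$$\mathrm{TV}(s,s+h)\le d^c\|h\|\quad\text{for all }h\in\mathbb R^m,\tag{A}$$
where TV is the total variation distance between laws. This says that $s$ has a density of polynomially bounded variation. It holds for all four artificial signals of [4], and for any signal that includes additive Gaussian noise of variance $d^{-2c}$ in each coordinate.

Running times count exact arithmetic operations, Gaussian draws and eigendecompositions. The letter $C$ denotes constants depending only on $c$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

### 2.2 Counters and Residual Tests

Both kinds of test are randomized procedures that take $n$ i.i.d. samples and output 0 or 1.

A *counter* for $s$ in dimension $p$ outputs 1 with probability at least $2/3$ on every model (1) in dimension $p$ with signal $s$. It outputs 1 with probability at most $1/3$ whenever $s$ is replaced by an $(m-1)$-dimensional vector with a density.

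Our estimator needs less. A *residual test* for $s$ takes samples $(y,u)\in\mathbb R^{m-1}\times\mathbb R^d$ and outputs 1 with probability

- at least $2/3$ on every model (1) in dimension $d+m-1$ with signal $s$;
- at most $1/3$ whenever $y$ has a density and $u\sim N(0,I_d)$ is independent of $y$.

Every counter in dimension $d+m-1$ is a residual test.

## 3 Test-Driven NGCA

We now turn a residual test $T$ into an estimator, summarized in Algorithm 1. Let $\mathcal G(k,\nu)$ be the law on $k\times k$ matrices with density proportional to $|\det G|^{\nu-k}e^{-\|G\|_{\rm F}^2/2}$. It is the law of $O(Z^\top Z)^{1/2}$, where $O$ is Haar orthogonal and $Z$ is an independent $\nu\times k$ standard Gaussian matrix.

> **Algorithm 1.** *Input:* a data matrix $X\in\mathbb R^{N\times d}$ with $N=rJn$, and a test $T$.
>
> 1. Take an orthonormal basis $U$ of the column space of $X$ and draw $G\sim\mathcal G(d,N-m)$. Put $\widetilde X=UG$, define $L$ by $\widetilde X=XL$, and set $H=0$.
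> 2. Repeat at most $r$ times:
>    - Compute a unit vector $v$ from $J$ unused batches of $n$ rows of $\widetilde X$ (Section 3.2).
>    - Put $w=(I+H)^{1/2}v$ and replace $H$ by $H+ww^\top$.
>    - If the $m$-th largest eigenvalue of $H$ is at least $1/8$, return $\widehat E=L\,\mathrm{Range}(H)$. Otherwise set this eigenvalue to zero.

### 3.1 Derivation

For a matrix $B$ with $\|B\|\le1$, *passing $x$ through $B$* means forming $Bx+(I-BB^\top)^{1/2}g$ with a fresh standard Gaussian $g$. Let $P_B$ be the law of $s$ passed through $B$. Adding the Gaussian covariances shows that passing $P_B$ through $B'$ gives $P_{B'B}$.

Suppose first that the noise is white, so that $x\sim P_W$ for an orthonormal basis $W$ of $E$. Passing $x$ through $K^{1/2}$ gives a law that, up to a rotation, depends only on $W^\top KW$. Hence the gradient in $K$ of the acceptance probability of any rotation-invariant test has its range in $E$. This matrix replaces the vector $\nabla\ln p(x)-\nabla^2\ln p(x)\,x\in E$ used in [4].

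One gradient may reveal only part of $E$. To see the rest, we shield the directions already found from the added noise. The matrix $H$ records how strongly each is shielded. If the test reacts to an imperfection in the shield, the gradient improves an old direction; otherwise it supplies a new one. A single potential will measure both kinds of progress.

Finally, line 1 makes the noise exactly white, at the cost of a random linear change of the signal.

### 3.2 Estimation of a Direction

At the start of a round, $H$ has rank at most $m-1$. Put $\Lambda=(I+H)^{-1}$ and choose $V\in\mathbb R^{(m-1)\times d}$ with $V^\top V=I-\Lambda$. Pass each sample of a batch through the isometry $\binom{V}{\Lambda^{1/2}}$ to obtain $(y_i,u_i)$.

A *probe* of this batch draws $t$ uniformly from $[-t_0,t_0]$ and a symmetric $d\times d$ matrix $\Xi$ with density proportional to $e^{-4d\|\Xi\|_{\rm F}^2}$. With $\rho=1/(1+e^{-t})$, it sets
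$$K=\rho I+\rho(1-\rho)\Xi,\qquad D=8d\,\Xi+(1-2\rho)\Big(8d\,\Xi^2-\frac{d+1}{2}I\Big).$$
If $\|\Xi\|>1$, the probe returns 0. Otherwise $0\preceq K\preceq I$, and the probe passes every $u_i$ through $OK^{1/2}$, using one Haar orthogonal $O$. It runs $T$ on the resulting pairs and returns $D$ times the output of $T$.

Let $M$ be the average of $d^3$ independent probes of the batch, reset to 0 if $\|M\|_{\rm F}>6\sqrt d$. Write $|M|=(M^2)^{1/2}$, and let $\overline M$ and $\overline{|M|}$ be the averages over the $J$ batches. We take $v$ to be a top eigenvector of $\overline{|M|}$ if $\|\overline{|M|}\|\ge20$, and of $\overline M$ otherwise.

### 3.3 Theoretical Analysis

The assumptions of Section 2.1 apply throughout. Our main result is proved in Section 3.4.

**Theorem 1.** *Let $d\le n\le d^c$ and $d^{-c}\le\varepsilon\le1$, and let $T$ be a residual test for $s$ with $n$ samples. For every invertible $A$, Algorithm 1 with suitable parameters uses*
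$$N\le C\,n\sqrt d\;\frac{m^7\ln^5d}{\varepsilon}$$
*samples and achieves $\mathrm{err}(E,\widehat E)\le\varepsilon$ with probability at least $0.9$. It makes at most $d^C$ operations and calls to $T$, and it is not given $A$ or the law of $s$.*

The dependence on $n$, $d$ and $\varepsilon$ is optimal up to logarithms, even against estimators of unlimited running time.

**Theorem 2.** *Let $n$ be even, with $d^7\le n\le d^c$. There is a two-dimensional signal, a mixture of three Gaussians depending on $d$ and $n$, that satisfies (A) with exponent $4c$ and has the following properties.*

1. *It has polynomial-time counters with $n$ samples in dimensions $d$ and $d+1$.*
2. *For every estimator using $N$ samples, there is an $A$ for which $\mathrm{err}(E,\widehat E)\ge c_0\min\{1,n\sqrt d/N\}$ with probability at least $1/2$. Here $c_0>0$ is absolute.*

Theorem 1 has a converse, proved in Appendix A. Call an estimator *equivariant* if $\widehat E(XQ)$ has the law of $Q^{-1}\widehat E(X)$ for all invertible $Q$. Algorithm 1 is equivariant.

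**Proposition 1.** *An equivariant estimator that achieves error $0.01$ with probability $0.9$ from $N$ samples yields a counter in dimension $d$. The counter uses $2N+C(d+\mathbb E\|s\|^4)$ samples, two calls to the estimator, and time polynomial in the sample size.*

Tests are often easier to construct than estimators. The following corollary needs no moment beyond the second, in contrast to the sub-Gaussian assumptions of [6, 7].

**Corollary 1.** *Fix $\Delta>0$. Suppose that every one-dimensional marginal of $s$ has Kolmogorov distance at least $\Delta$ from every centered Gaussian. Then error $d^{-c}$ is achievable with probability $0.9$ using $d^{C(c,\Delta)}$ samples and time, uniformly in $m\le d/20$ and $A$.*

### 3.4 Proof of Theorem 1

Steps 1–4 treat white noise. There we skip the randomization in line 1, take $L=I$, and assume that the rows are i.i.d. from $P_W$ with $W^\top W=I_m$. All projections are Euclidean. The signal need not be standardized. We require only that $\mathbb E\|s\|\le d^C$, that $\mathrm{TV}(s,s+h)\le d^C\|h\|$, and that $T$ is valid for it.

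Given $d^{-C}\le\varepsilon_0\le1$ and $\delta\in(0,1)$, take a sufficiently large constant $C_1$ and set
$$\tau=d^{-C_1},\qquad t_0=C_1\ln d,\qquad r=\lceil10m\ln(2/\tau)\rceil,$$
$$\eta^2=\frac{\varepsilon_0}{16r},\qquad \zeta=\frac{\eta}{1280\,m\,t_0},\qquad J=\Big\lceil\frac{20\sqrt d}{\zeta^2}\ln\frac{4dr}{\delta}\Big\rceil .$$

**Step 1.** We first show that $P_B$ depends continuously on $B$.

**Lemma 1.** *For contractions $B,B'$ of the same size, with at most $2d$ rows, $\mathrm{TV}(P_B,P_{B'})\le d^C\|B-B'\|^{1/3}$.*

*Proof.* Put $\sigma=\|B-B'\|^{1/3}$, which we may assume lies in $(0,1)$. Adding $N(0,\sigma^2I_m)$ to $s$ changes each law by at most $d^C\sigma\sqrt m$. Given $s$, the first law becomes $N(Bs,\,I-(1-\sigma^2)BB^\top)$, and similarly for the second. Both covariances are at least $\sigma^2I$. By Pinsker's inequality, these Gaussians are at distance at most $C\sigma^3(\|s\|/\sigma+\sqrt d/\sigma^2)$. Now average over $s$. ∎

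**Step 2.** Next, we compute the means of $M$ and $|M|$ for fixed $H$. Let $F\subseteq\Lambda^{1/2}E$ be the span of the left singular vectors of $\Lambda^{1/2}W$ whose singular values are at least $\sqrt\tau$.

**Lemma 2.** *There are symmetric matrices $M_0,M_1$ with range in $F$, and a number $\kappa\in[0,8]$, such that*
$$\|\mathbb EM-M_0\|\le\zeta,\qquad \big\|\mathbb E|M|-M_1-\kappa I\big\|\le\zeta,\qquad \operatorname{tr}M_0\ge\frac1{8t_0}.$$

*Proof.* *The reset is rare.* The norm of $\Xi$ concentrates at $1/2$ and exceeds 1 with probability $e^{-\Omega(d)}$. Also $\mathbb E\,\Xi^2=\frac{d+1}{16d}I$, so $\mathbb E[D\mid t]=0$. For symmetric $Q$ with $\|Q\|_{\rm F}=1$, the Gaussian Poincaré inequality gives
$$\mathbb E\langle Q,D\rangle^2\le8d\,\mathbb E(1+2\|\Xi\|)^2\le72d .$$
A probe equals $\chi D$ with $\chi\in\{0,1\}$. Given the batch,
$$|\langle Q,\mathbb E\chi D\rangle|=\big|\mathbb E(\chi-\tfrac12)\langle Q,D\rangle\big|\le5\sqrt d .$$
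So the conditional mean of a probe has Frobenius norm at most $5\sqrt d$. Each probe has Frobenius norm at most $17d^{3/2}$. By Hoeffding's inequality in Hilbert space [21], the average of $d^3$ probes is within $\sqrt d$ of this mean except with probability $e^{-\Omega(d)}$.

*Small singular values can be ignored.* The pairs $(y_i,u_i)$ have law $P_B$, which we compare with $P_{B'}$, where
$$B=\binom{VW}{\Lambda^{1/2}W},\qquad B'=\binom{VW}{\Pi_F\Lambda^{1/2}W}.$$
By Lemma 1, the two batch laws differ by at most $nd^C\tau^{1/6}$. Since $\|M\|\le6\sqrt d$, this changes both means by at most $\zeta/2$ when $C_1$ is large. We work under $P_{B'}$ from now on.

*The mean of $|M|$.* Applying an orthogonal map to all $u_i$ conjugates $M$ by that map, in law. Maps that fix $F$ pointwise preserve $P_{B'}$. Thus $\mathbb E|M|$ commutes with all of them and has the form $M_1+\kappa I$. Since $\operatorname{tr}|M|\le\sqrt d\,\|M\|_{\rm F}\le6d$, we get $0\le\kappa\le6d/(d-m)\le8$.

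*The mean of $M$.* Given $K$ and $O$, the test receives samples from $P_{B''}$, where
$$B''=\binom{VW}{OK^{1/2}\Pi_F\Lambda^{1/2}W}.$$
The law of $OK^{1/2}\Pi_F$ depends only on $\Pi_FK\Pi_F$. So the acceptance probability given $K$ is a function $\psi(\Pi_FK\Pi_F)$, which we extend by zero where it is undefined. Put
$$M_0=\mathbb E\big[\psi(\Pi_FK\Pi_F)\,D\big].$$
Then $\|\mathbb EM-M_0\|\le e^{-\Omega(d)}\le\zeta/2$.

Write $\Xi_F=\Pi_F\Xi\Pi_F$. The other blocks of $\Xi$ are centered and independent of $\Xi_F$. Therefore
$$\mathbb E[D\mid t,\Xi_F]=8d\,\Xi_F+8d(1-2\rho)\big(\Xi_F^2-\mathbb E\,\Xi_F^2\big),$$
and the range of $M_0$ lies in $F$.

*The trace.* With $\sigma=\rho(1-\rho)$, the log-density of $K$ given $t$ is
$$-\frac{4d}{\sigma^2}\|K-\rho I\|_{\rm F}^2-\frac{d(d+1)}2\ln\sigma+\text{const}.$$
Since $\dot\rho=\sigma$ and $\dot\sigma=(1-2\rho)\sigma$, its derivative in $t$ is $\operatorname{tr}D$. Hence $\Psi(t)=\mathbb E[\psi\mid t]$ satisfies $\Psi'(t)=\mathbb E[\psi\operatorname{tr}D\mid t]$, and
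$$\operatorname{tr}M_0=\frac{\Psi(t_0)-\Psi(-t_0)}{2t_0}.$$

Let $\|\Xi\|\le1$. At $t=t_0$, the matrix $B''$ is within $\sqrt\tau+2e^{-t_0/2}$ of the isometry $\binom{VW}{O\Lambda^{1/2}W}$. The law of that isometry is a model (1), accepted with probability at least $2/3$. At $t=-t_0$, the matrix $B''$ is equally close to $\binom{VW}{0}$. There $y$ has a density and $u$ is independent standard Gaussian, so the acceptance probability is at most $1/3$. Lemma 1 now gives $\Psi(t_0)-\Psi(-t_0)\ge1/4$. ∎

**Step 3.** We show that order $\sqrt d$ batches suffice. The variance of $M$ can be as large as $d$, but in that case $|M|$ itself reveals $F$.

**Lemma 3.** *With probability at least $1-\delta/r$, we have $\|\Pi_{F^\perp}v\|\le\eta$.*

*Proof.* The matrix Bernstein inequality [22] states that i.i.d. centered symmetric $d\times d$ matrices with $\|Z_j\|\le\ell$ and $\|\mathbb EZ_j^2\|\le\nu$ satisfy
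$$\Pr\Big(\Big\|\frac1J\sum_jZ_j\Big\|\ge x\Big)\le2d\exp\Big(-\frac{Jx^2}{2\nu+2\ell x/3}\Big).$$
Put $b=\max\{1,\|\mathbb E|M|\|\}$. Since $M^2\preceq6\sqrt d\,|M|$, we may use $\ell=12\sqrt d$ and $\nu=6\sqrt d\,b$ for both $M$ and $|M|$. With probability at least $1-\delta/r$, both averages are then within $\zeta b$ of their means. They are therefore within $2\zeta b$ of $M_0$ and $M_1+\kappa I$, respectively.

Suppose $\lambda=\|\overline{|M|}\|\ge20$. Then $\lambda\ge b/2$ and $\lambda-\kappa\ge0.6\lambda$. Projecting the eigenvector equation onto $F^\perp$ gives $(\lambda-\kappa)\|\Pi_{F^\perp}v\|\le2\zeta b$. Hence $\|\Pi_{F^\perp}v\|\le7\zeta\le\eta$.

Otherwise $b\le40$, so $\|\overline M-M_0\|\le80\zeta=\eta/(16mt_0)$. As $\dim F\le m$, the top eigenvalue of $M_0$ is at least $1/(8mt_0)$. That of $\overline M$ is thus at least $1/(16mt_0)$, and the same projection gives $\|\Pi_{F^\perp}v\|\le\eta$. ∎

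**Step 4.** We analyze the iteration. Each round uses fresh batches, so Lemma 3 holds in all rounds with probability at least $1-\delta$.

**Lemma 4.** *On this event the algorithm returns, and $\operatorname{tr}(\Pi_{E^\perp}\Pi_{\widehat E})\le\varepsilon_0$.*

*Proof.* *Accuracy.* Let $h=\operatorname{tr}(\Pi_{E^\perp}H)$. Since $\Lambda^{-1/2}F\subseteq E$,
$$\|\Pi_{E^\perp}w\|^2=\|\Pi_{E^\perp}\Lambda^{-1/2}\Pi_{F^\perp}v\|^2\le\eta^2\,\|\Pi_{E^\perp}(I+H)\Pi_{E^\perp}\|\le\eta^2(1+h).$$
Deleting an eigenvalue cannot increase $h$. So throughout the run $h\le(1+\eta^2)^r-1\le2r\eta^2$. At return $H\succeq\Pi_{\widehat E}/8$, which gives the bound $16r\eta^2=\varepsilon_0$.

*Termination.* Consider the potential
$$\Phi=\det(W^\top\Lambda W+\tau I)\in[\tau^m,2^m].$$
Adding $ww^\top$ to $H$ replaces $\Lambda$ by $\Lambda^{1/2}(I-vv^\top/2)\Lambda^{1/2}$. With $B=\Lambda^{1/2}W$, the matrix determinant lemma shows that $\Phi$ is multiplied by
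$$1-\tfrac12v^\top B(B^\top B+\tau I)^{-1}B^\top v\le1-\tfrac14\|\Pi_Fv\|^2\le0.8 .$$

Deleting an eigenvalue $\mu<1/8$ with unit eigenvector $e$ replaces the new $\Lambda$ by $\Lambda^{1/2}(I+\mu ee^\top)\Lambda^{1/2}$. By the same lemma, this multiplies $\Phi$ by at most $1+\mu\le9/8$.

Each round that does not return therefore multiplies $\Phi$ by at most $0.9$. There cannot be $r$ such rounds, because $0.9^r2^m<\tau^m$. ∎

**Step 5.** It remains to handle the unknown covariance. By equivariance we may take $A=I$. Write $X=[S,Z]$, where $S$ holds the signals and $Z$ the noise.

**Lemma 5.** *There are a Haar orthogonal matrix $[W,W_\perp]$ and a matrix $Y\sim\mathcal G(m,N-d)$ such that*
$$\widetilde XW=SR,\qquad R=(S^\top S)^{-1/2}Y,$$
*and $\widetilde XW_\perp$ is standard Gaussian. The four matrices $S$, $[W,W_\perp]$, $Y$ and $\widetilde XW_\perp$ are independent.*

*Proof.* We use a standard fact [23]. A $\nu\times k$ standard Gaussian matrix has the law of an orthonormal basis of a uniform $k$-dimensional subspace of $\mathbb R^\nu$, multiplied by an independent $\mathcal G(k,\nu)$ matrix.

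The law of $G$ is invariant under rotations on the left. So we may take $U=[U_1,U_2]$ with $U_1=S(S^\top S)^{-1/2}$. Given $S$, the range of $U_2$ is uniform in the $(N-m)$-dimensional orthogonal complement of $\mathrm{Range}(S)$.

Split $G$ into its first $m$ rows $G_1$ and the remaining rows $G_2$. Let $W$ and $W_\perp$ be uniformly chosen orthonormal bases of $\ker G_2$ and of its orthogonal complement. If $G$ were standard Gaussian, then $[W,W_\perp]$ would be Haar and independent of the three independent blocks
$$G_1W\sim\mathcal G(m,m),\qquad G_1W_\perp\ \text{standard Gaussian},\qquad G_2W_\perp\sim\mathcal G(d-m,d).$$

Our law reweights this one by $|\det G|^{N-m-d}$, and $|\det G|=|\det G_1W|\,|\det G_2W_\perp|$. So independence is preserved, and
$$Y:=G_1W\sim\mathcal G(m,N-d),\qquad G_2W_\perp\sim\mathcal G(d-m,N-m).$$
Now $\widetilde XW=U_1Y$. By the standard fact, $\widetilde XW_\perp=U_1G_1W_\perp+U_2G_2W_\perp$ is standard Gaussian given $S$, $[W,W_\perp]$ and $Y$. ∎

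Thus $L\,\mathrm{Range}(W)=E$, and $\widetilde X$ has white noise and signals $R^\top s_i$. These signals are not independent, because $R$ depends on $S$. We remove this dependence by a change of measure.

*A good event.* Our choices below give $d^{3/2}\le N\le d^{2c+9}$ for large $d$. With probability at least $0.95$, all of the following hold.

- $\|S\|^2\le100mN$, by Markov's inequality.
- The least singular value of $S$ is at least $d^{-c-3}$. Indeed, (A) bounds the density of every one-dimensional marginal of $s$ by $d^c$. So, with probability $1-o(1)$, each of the first $m$ rows is at distance at least $d^{-c-2}$ from the span of the other $m-1$.
- The squared singular values of $G$, $Y$, $Z$ and $(I-U_1U_1^\top)Z$ lie in $[N/2,2N]$.

On this event $R$ lies in $\mathcal R=\{R:\|R\|,\|R^{-1}\|\le d^C\}$, a set of volume at most $d^{Cm^2}$.

*Change of measure.* Put $k=N-d-m$. The density of $Y$ is largest at $\sqrt k\,I$. Moving a singular value from $\sqrt k$ to $\sqrt k+x$, with $|x|\le1/2$, lowers the log-density by at most $2x^2$. On the cube of side $1/m$ centered at $\sqrt k\,I$, the squared changes of the singular values sum to at most $1/4$. The density there is thus at least $1/e$ of its maximum, so the maximum is at most $e\,m^{m^2}$. Consequently, when $\|S\|^2\le100mN$, the conditional density of $R$ given $S$ is at most
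$$e\,m^{m^2}\det(S^\top S)^{m/2}\le d^{Cm^2}.$$

For each *fixed* $R\in\mathcal R$, the signal $R^\top s$ meets the requirements of Steps 1–4. In particular, $T$ is valid for it, because $T$ is valid for every linear image of $(s,g)$. So the conclusion of Lemma 4 fails with probability at most $\delta$. Integrating over $\mathcal R$, it fails for the actual $R$ with probability at most $0.05+d^{Cm^2}\delta$. Taking $\delta=d^{-C_2m^2}$ with a large constant $C_2$ makes this at most $0.1$.

*Return to the covariance metric.* Lemma 4 bounds the error in the norm $\|w\|_*=\|L^{-1}w\|$. On the good event,
$$\|w\|_*^2\le\frac2N\|Xw\|^2\le204\,m\|w\|^2$$
and
$$\min_{e\in E}\|w-e\|^2\le\frac2N\min_{e\in E}\|X(w-e)\|^2\le4\min_{e\in E}\|w-e\|_*^2 .$$
In either norm, the error is the trace on $\widehat E$ of the squared distance to $E$ relative to the squared norm. Hence $\mathrm{err}(E,\widehat E)\le816\,m\,\varepsilon_0$, and we take $\varepsilon_0=\varepsilon/(1000m)$.

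Finally, $r=O(m\ln d)$, $\zeta^{-2}=O(m^4\ln^3d/\varepsilon)$ and $\ln(4dr/\delta)=O(m^2\ln d)$. This gives the stated bound on $N=rJn$. The test is called at most $rJd^3$ times. ∎

**Remark.** The test need not be selected by hand. Its validity is used only for the trace bound in Lemma 2. Given a list of at most $d^c$ programs that includes a residual test, run Section 3.2 with each. Use any program with $\|\overline{|M|}\|\ge20$, or otherwise the one whose $\overline M$ has the largest top eigenvalue. Lemma 3 still holds after a union bound. Listing all programs of length at most $\log_2d-1$, each stopped after $d^c$ steps, gives one estimator that competes with every fixed test running in that time.

## 4 Examples

We now examine two families of signals, proving Corollary 1 and Theorem 2.

### 4.1 Heavy-Tailed Signals

We use a moment-matching test, as in [24]. By the method of moments, there are $k$ and $\gamma>0$, depending only on $\Delta$, with the following property. Any law on $\mathbb R$ whose first $k$ moments are within $\gamma$ of those of $N(0,1)$ is within Kolmogorov distance $\Delta/2$ of it.

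Let $T$ output 1 if some empirical mixed moment of $u$, of degree at most $k$, differs from its standard Gaussian value by more than $\gamma d^{-k}$. Take $n=d^{3k+1}$. If $u$ is standard Gaussian, Chebyshev's inequality and a union bound show that $T$ outputs 1 with probability $o(1)$.

Now let $(y,u)$ follow model (1). In $\mathbb R^{d+m-1}$, the $d$-dimensional space of features of $u$ meets the $m$-dimensional index space nontrivially. So for some unit vector $\omega$, the feature $\omega^\top u$ is a multiple of a marginal of $s$. Its empirical distribution function is uniformly within $\Delta/4$ of the true one with probability $1-o(1)$.

If $T$ outputs 0, the empirical law of $\omega^\top u$ has its first $k$ moments within $\gamma$ of the Gaussian ones. The true law would then be within $3\Delta/4$ of $N(0,1)$, contrary to the assumption. So $T$ is a residual test, and Theorem 1 proves Corollary 1. ∎

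### 4.2 Three Almost Collinear Clusters

The example rests on the classical gap between detecting and estimating a Gaussian mean. Let $a$ be uniform on $\{-1,0,1\}$, and put $q(a)=(3a^2-2)/\sqrt2$. Then $q(a)$ is standardized and uncorrelated with $a$. With independent standard Gaussians $g_1,g_2$, set
$$s_1=\frac{a+\beta g_1}{\sqrt{2/3+\beta^2}},\qquad s_2=\frac{\theta q(a)+g_2}{\sqrt{1+\theta^2}},\qquad\beta=n^{-4},\qquad\theta^2=\frac{200\sqrt d}{n}.$$
This signal is standardized and satisfies $\mathrm{TV}(s,s+h)\le n^4\|h\|$.

**The counter.** Let $p\in\{d,d+1\}$ be the dimension. Split the sample into halves of size $n'=n/2$.

1. Whiten the first half and project it on the eigenvector of $\frac1{n'}\sum_i\|x_i\|^2x_ix_i^\top$ with the smallest eigenvalue [25]. Multiply the projections by $\sqrt{2/3}$ and round them to $\{-1,0,1\}$. Regress these labels on the original first half to obtain $\widehat w$.
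2. On the second half $X$, round $X\widehat w$ to a label vector $\widehat a$. Output 0 unless $\|X\widehat w-\widehat a\|\le\beta n$ and every label occurs at least $n'/4$ times.
3. Let $b$ be the normalized component of $q(\widehat a)$ orthogonal to $\widehat a$. Output 1 exactly when $n'\|\Pi_{\mathrm{Range}(X)}b\|^2\ge p+20\sqrt d$.

The procedure is invariant under invertible linear maps, so we take $A=I$. We use the following fact twice. The squared projection of a unit vector onto a uniform $k$-dimensional subspace of $\mathbb R^\nu$ has mean $k/\nu$ and variance at most $2k/\nu^2$.

**Two components.** The excess kurtosis of $a$ is $-3/2$, so
$$\mathbb E\|x\|^2xx^\top=(p+2)I-\tfrac32e_1e_1^\top+O(\theta+\beta).$$
By Chebyshev's inequality, the empirical fourth-moment tensor has Frobenius error $O_P(d^2/\sqrt n)$, also after whitening. The matrix in part 1 is a partial trace of this tensor, so its error is $O_P(d^{5/2}/\sqrt n)=O_P(1/d)$.

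Since $\max_i\|x_i\|=O_P(\sqrt d)$, all labels in the first half are correct up to a common sign, with probability $1-o(1)$. The regression then has error $O_P(\beta)$. So part 2 is passed with $\widehat a=\pm a$, with probability $1-o(1)$.

Let $\varrho$ be the cosine of the angle between $b$ and the second column of $X$. Then $n'\varrho^2=(1+o_P(1))\,n'\theta^2=(100+o_P(1))\sqrt d$. Given the signals, the $p-2$ noise columns add a uniform subspace orthogonal to that column. Their contribution to the statistic has mean $p-2+o(1)$ and variance at most $3d$. By Chebyshev's inequality, the output is 1 with probability at least $2/3$.

**One component.** Now $X=[S,Z]$ with a single signal column. Write $X\widehat w=\omega_1S+Z\omega_2$, where $\widehat w=(\omega_1,\omega_2)$ is independent of $X$. If $\|\omega_2\|\ge\beta n^2$, the first entry lies within $\beta n$ of a label with probability $O(1/n)$.

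Otherwise $\|Z\omega_2\|\le n^{-3/2}$ with probability $1-o(1)$. If part 2 is then passed, we have $\|\omega_1S-\widehat a\|\le2n^{-3/2}$. So $\widehat a$ is the rounding of $\omega_1S$, and $b$ coincides with a function of $S$ and $\widehat w$. Its cosine with $S$ is $O(n^{-2})$.

Given $S$ and $\widehat w$, the statistic computed with that function has mean at most $p$ and variance at most $3d$. Hence the output is 1 with probability at most $3/400+o(1)$. This proves assertion 1 of Theorem 2.

**The lower bound.** For a unit vector $v\in\mathbb R^{d-1}$, let
$$x=\big(s_1,\ \theta q(a)v+g\big),\qquad g\sim N(0,I_{d-1}).$$
This is model (1) with signal $s$ and $E_v=\mathrm{span}\{e_1,(0,v)\}$. Since $I\preceq\Sigma\preceq2I$, the error is at least $\frac14\|\Pi_{\widehat E}-\Pi_{E_v}\|_{\rm F}^2$, with Euclidean projections. Conditioning on the labels $a$ bounds the Kullback–Leibler divergence between $N$ samples at $v$ and at $v'$ by $N\theta^2\|v-v'\|^2/2$.

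Take $v=(\sqrt{1-\xi^2},\,\xi\omega)$ with $\xi\le1/2$, where $\omega$ ranges over a $1/2$-separated set of $e^{\Omega(d)}$ unit vectors. The projectors are then $\Omega(\xi)$ apart, and the divergences are at most $2N\theta^2\xi^2$. Choose $\xi^2$ to be a small constant times $\min\{1,d/(N\theta^2)\}$. Fano's inequality gives error $\Omega(\xi^2)$ with probability at least $1/2$ for some $v$. Since $d/\theta^2=n\sqrt d/200$, assertion 2 follows. ∎

## 5 Conclusions

For signals of finite variance that satisfy (A), an efficient way to count the non-Gaussian components gives an efficient way to find all of them, whatever the covariance. For fixed $m$, the extra sample factor is at most $\sqrt d$ up to logarithms, and for $m=2$ this factor is attained.

The lower bound uses a signal that varies with $d$, and we have not optimized the power of $m$. Our guarantee is free of the condition number in the covariance metric and in exact arithmetic. Unlike the method of [4], Algorithm 1 orthonormalizes the data, and we make no claim about its numerical behavior.

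## Appendix A. Proof of Proposition 1

We test whether the estimate is reproducible, an idea used for choosing a dimension in [26]. Run the estimator on two independent samples to obtain $m$-dimensional subspaces $\widehat E_1$ and $\widehat E_2$, and output 0 if either run fails to return one. Let $X$ be a third sample, of size $C(d+\mathbb E\|s\|^4)$. Output 1 exactly when all principal angles between $X\widehat E_1$ and $X\widehat E_2$ are at most $\pi/4$. By equivariance we may take $A=I$.

Suppose the signal is $s$. With probability at least $0.99$, the sample second-moment matrix of $X$ has its eigenvalues in $[0.9,1.1]$. This follows from Chebyshev's inequality for the signal block and Gaussian concentration for the other blocks. Both estimates have error at most $0.01$ with probability at least $0.8$. All principal angles between $X\widehat E_j$ and $XE$ then have sine at most $0.12$, and the output is 1.

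Suppose instead that the signal has dimension $m-1$. Then $\widehat E_1$ meets the $(d-m+1)$-dimensional space of noise features nontrivially. Choose a unit vector $v$ uniformly in the intersection. By equivariance, $v$ is uniform among unit noise features, and it is independent of $\widehat E_2$ and $X$.

With probability at least $0.99$, the squared singular values of the noise block of $X$ are within a factor 2 of each other. The squared cosine between $Xv$ and $X\widehat E_2$ then has conditional mean at most $2m/(d-m)\le2/19$. By Markov's inequality, the output is 1 with probability at most $4/19+0.01<1/3$. ∎
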